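# When every greedy algorithm fails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic adaptive priority algorithms, the standard model of greedy-like algorithms, in the version where weights are read one element at a time and each element read is irrevocably accepted or rejected. We give a linear-algebraic condition on a uniform independence system under which every such algorithm produces the unique worst base for some weights from a finite range. The condition is also necessary when the bases are the 0-1 solutions of a system of linear equations. For the symmetric and asymmetric TSP with $n$ vertices and $b$-bit weights, every such algorithm produces the unique worst tour on some instance if $b\ge 2n^2$. For $b\le cn^2$, where $c>0$ is a constant, the best domination ratio of such an algorithm, with no limit on running time, is $2^{-\Theta(b/n)}$ up to a factor polynomial in $n$. Hence an inverse polynomial ratio is attainable if and only if $b=O(n\log n)$.

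*Keywords:* Greedy algorithm; Priority algorithm; Traveling salesman problem; Domination analysis

## 1. Introduction

The greedy algorithm can do as badly as possible. Gutin, Yeo and Zverovich [12] found instances of TSP on which it returns the unique worst tour, and Gutin and Yeo [10] extended this to a class of independence systems. Bang-Jensen, Gutin and Yeo [1] characterized when it can happen with weights from a finite range. For TSP on $n$ vertices they showed that $\Theta(n)$ different weights, and thus about $\log_2 n$ bits, are necessary and sufficient. Bendall and Margot [2] studied the same failure for algorithms that repeatedly take a lightest element from a candidate set determined by the partial solution.

These results leave open whether the fault lies with the rule "take a lightest element" or with the greedy paradigm itself. One could discard heavy elements, rank elements by reduced costs, or revise the ranking in the light of the weights already seen. All such rules are covered by the adaptive priority algorithms of Borodin, Nielsen and Rackoff [4]; see also [3,7]. That model has mainly been studied through approximation ratios, and we know of no earlier determination of its domination number for TSP. Outside the model, polynomial algorithms dominate a $1/(n-1)$ fraction of all tours [11], a $1/2-o(1)$ fraction [9,13], and, for the symmetric TSP with two weights, a $1-o(1)$ fraction [14].

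This paper determines when the whole paradigm fails for TSP. Theorem 3.2 gives a general condition under which every priority algorithm produces the unique worst solution on some instance. The condition holds for TSP, for assignment problems and for minimum bisection, and it is a characterization for uniform systems defined by linear equations.

Our main result, Theorem 4.1, shows that for TSP the failure is governed by the length of the weights. With $2n^2$ bits, every priority algorithm can be forced to the unique worst tour. With $b\le cn^2$ bits, the best priority algorithm dominates a $2^{-\Theta(b/n)}$ fraction of all tours, up to a polynomial factor. In particular, some priority algorithm always dominates an inverse polynomial fraction of the tours when the weights have $O(n\log n)$ bits. This algorithm rejects arcs that it could have accepted, and we do not claim that its priorities can be computed in polynomial time.

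Thus the failure found in [1] for short weights is a defect of the particular rule. For long weights, no deterministic choice of priorities can repair it.

## 2. Terminology and notation

An *independence system* $(E,\mathscr F)$ consists of a finite set $E$ and a non-empty family $\mathscr F$ of subsets of $E$ that is closed under taking subsets. Its maximal members are *bases*, and it is *uniform* if they all have the same size. Given $w:E\to\{1,\dots,r\}$, we seek a base $B$ minimizing $w(B)=\sum_{e\in B}w(e)$. The weights have $b$ *bits* if $r=2^b$.

A *priority algorithm* is deterministic and knows $(E,\mathscr F)$ and $r$, but not $w$. It repeats the following steps until all elements are decided.

(P1) Using everything it has seen, it chooses a linear order on the pairs $(e,x)$, where $e$ is undecided and $x$ is a possible weight.

(P2) It is shown the first pair of the form $(e,w(e))$, and it irrevocably *accepts* or *rejects* $e$.

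The accepted elements must form a base. The computation is not restricted. With any fixed rule for ties, the greedy algorithm, its worst-out version, and nearest neighbour from a fixed vertex are priority algorithms. Heuristics that revise decisions, or read several weights before deciding, are outside the model.

A priority algorithm can decide any element it likes, by putting the pairs of that element first. More generally, given a set of undecided elements and a known function $F$, it can ask for an element of the set minimizing or maximizing $F(e,w(e))$.

The *domination number* of an algorithm is the minimum, over all $w$, of the number of bases at least as heavy as its output. Dividing by the number of bases gives the *domination ratio*. Domination number 1 means that the output is the unique worst base for some $w$.

A function $z:E\to\mathbb R$ is *neutral* if $z(B)$ is the same for all bases $B$. In a uniform system the constant functions are neutral.

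In the symmetric and asymmetric TSP (STSP and ATSP), the bases are the *tours*, that is, the Hamilton cycles of the complete graph or digraph. We view an arc $ij$ as the position in row $i$ and column $j$ of a matrix. A *potential* is a function $\pi(ij)=u_i+v_j$; it is neutral. We write $x^+=\max\{x,0\}$.

## 3. Characterization

The adversary below maintains a neutral function that lies under the weights of the accepted elements and over those of the rejected ones. Shrinking intervals are a familiar device in such arguments; see, e.g., [3].

**Lemma 3.1.** *Let $(E,\mathscr F)$ be uniform, let $\rho:E\to[1,\infty)$ and let $0<\theta\le1$. Suppose that for each $e\in E$ there is a neutral function $\varphi_e$ with*

$$\varphi_e(e)=\rho(e),\qquad |\varphi_e(f)|\le(1-\theta)\rho(f)\quad(f\ne e).$$

*Let $0\le k\le|E|$ and $r\ge 2\lceil 2(2/\theta)^k\max\rho\rceil+1$. For every priority algorithm there are a linear combination $z$ of the $\varphi_e$ and a constant, and weights in $\{1,\dots,r\}$ for some $k$ elements, with the following property.*

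*Give every other element $f$ any integer weight within 2 of $z(f)$. Then all weights lie in $\{1,\dots,r\}$, and the algorithm decides these $k$ elements first. Among them, $w-z\ge2$ on the accepted elements and $w-z\le-2$ on the rejected ones.*

**Proof.** Put $R_t=2(2/\theta)^{k-t}$, and let $z_0$ be the constant $\lceil R_0\max\rho\rceil+1$. After $t<k$ decisions, call a pair $(e,x)$ *admissible* if $e$ is undecided and $x$ is an integer with $|x-z_t(e)|\le R_t\rho(e)$.

Take the first admissible pair $(e,x)$ in the algorithm's order, set $w(e)=x$, and show it to the algorithm. Put

$$z_{t+1}=z_t+\Big(\frac{x-z_t(e)}{\rho(e)}\mp R_{t+1}\Big)\varphi_e,$$

with the upper sign if $e$ is accepted and the lower sign otherwise. Then $w(e)-z_{t+1}(e)=\pm R_{t+1}\rho(e)$. Since $R_{t+1}=\theta R_t/2$, every $f\ne e$ satisfies

$$|z_{t+1}(f)-z_t(f)|\le(R_t+R_{t+1})(1-\theta)\rho(f)\le(R_t-R_{t+1})\rho(f).\tag{1}$$

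By (1), the admissible intervals of an element are nested, and so they lie in $[1,r]$. Put $z=z_k$. The final weight of each element was admissible at all steps at which it was undecided. Hence the algorithm does run as described on the final weights.

If $e$ was decided at step $t+1$, summing (1) over the later steps gives $|z(e)-z_{t+1}(e)|\le(R_{t+1}-2)\rho(e)$. This yields the required inequalities. □

**Theorem 3.2.** *Let $(E,\mathscr F)$ be a uniform independence system.*

(a) *Suppose that for all distinct $e,f\in E$ there is a neutral function $z$ with $z(e)\ne z(f)$. Then, for all sufficiently large $r$, every priority algorithm produces the unique worst base for some $w:E\to\{1,\dots,r\}$.*

(b) *Suppose that two bases differ by the exchange of a single element. Then, for every $r$, some priority algorithm never produces the unique worst base.*

(c) *If the incidence vectors of the bases are all the 0-1 solutions of a system of linear equations, then exactly one of the hypotheses of* (a) *and* (b) *holds.*

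**Proof.** To prove (a), let $v_e$ be the orthogonal projection of the unit vector at $e$ onto the space of neutral functions. Then $z(e)=\langle z,v_e\rangle$ for every neutral $z$. The constants are neutral, so the hypothesis implies that $v_e$ and $v_f$ are linearly independent for $e\ne f$.

Put $\rho(e)=\lambda\|v_e\|$ and $\varphi_e=\lambda v_e/\|v_e\|$, with $\lambda$ so large that $\rho\ge1$. Then $\varphi_e(e)=\rho(e)$, and the strict Cauchy–Schwarz inequality gives $|\varphi_e(f)|<\rho(f)$ for $f\ne e$. Apply Lemma 3.1 with a suitable $\theta$ and $k=|E|$. The function $w-z$ is positive on the output and negative elsewhere. As $z$ is neutral, the output is the unique worst base.

To prove (b), let $S\cup\{e\}$ and $S\cup\{f\}$ be distinct bases. Ask for the heavier of $e$ and $f$, reject it, and output the one of these two bases that avoids it.

To prove (c), note that the hypotheses exclude each other, by (a) and (b). Suppose that $z(e)=z(f)$ for all neutral $z$. The rows of the coefficient matrix are neutral, so its columns $e$ and $f$ coincide. The function $1_e-1_f$ is not neutral, so some base contains exactly one of $e,f$. Exchanging that element for the other gives another base. □

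## 4. Applications to TSP

For either STSP or ATSP, let $D(n,b)$ be the largest domination number of a priority algorithm on instances with $n$ vertices and $b$-bit weights.

**Theorem 4.1.** *There are constants $c,C>0$ such that the following holds, for both STSP and ATSP and all sufficiently large $n$.*

(a) *If $b\ge2n^2$, then $D(n,b)=1$.*

(b) *If $1\le b\le cn^2$, then*

$$n^{-C}\,2^{-Cb/n}\,n!\ \le\ D(n,b)\ \le\ 2^{1-b/(2n)}\,n!.$$

Since $D(n,b)$ is non-increasing in $b$, it follows that a domination ratio of $n^{-O(1)}$ is attainable if and only if $b=O(n\log n)$.

**Proof of (a) and of the upper bound in (b).** For STSP let $\varphi_e(f)=|e\cap f|/2$. For ATSP let $\varphi_{ij}(xy)=(1_{x=i}+1_{y=j})/2$. With $\rho=1$ and $\theta=1/2$, Lemma 3.1 applies whenever $b\ge2k+3$. Taking $k=|E|$ proves (a).

For the upper bound we may assume $b\ge3$. Take $k=\lfloor(b-3)/2\rfloor\ge b/2-2$. The function $z$ has the form $u_i+v_j$, or $u_i+u_j$ for STSP. Round these terms to the nearest integers, obtaining a neutral function $\pi$ with $|\pi-z|\le1$. Give the undecided elements the weights $\pi$. A tour is now at least as heavy as the output if and only if it agrees with the first $k$ decisions.

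We count such tours by Brégman's theorem [5]: a 0-1 matrix with positive row sums $d_i$ has permanent at most $\prod_i(d_i!)^{1/d_i}$. Put $g(d)=\ln(d!)/d$. Since $(d!)^{1/d}\le(d+1)/2$, we have

$$g(d+1)-g(d)=\frac{\ln(d+1)-g(d)}{d+1}\ge\frac{\ln2}{d+1}.$$

Hence $(d!)^{1/d}\le2^{-(n-d)/n}(n!)^{1/n}$ for $1\le d\le n$.

Consider ATSP, and suppose that $k_i$ of the $k$ arcs lie in row $i$. If none of them was accepted, the row contributes a factor at most $2^{-k_i/n}(n!)^{1/n}$. Otherwise it contributes 1, which is at most half of that quantity for $n\ge9$. So if $h$ of the $k$ arcs were accepted, at most $2^{-h-k/n}n!$ tours agree with the decisions.

For STSP, orient the rejected edges arbitrarily and sum this bound over the $2^h$ orientations of the accepted edges. In both cases we get at most $2^{-k/n}n!\le2^{1-b/(2n)}n!$ tours. □

The lower bound takes two steps. In Section 5 we find a tour whose weight exceeds the average by at most a constant times the largest absolute weight. In Section 6 we subtract a potential from the weights and secure a gain that pays for this excess.

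## 5. Tours of almost average weight

In this section the weights lie in $[-1,1]$, and each arc has a known finite set of possible weights.

A priority algorithm cannot read a weight and leave the arc undecided. It can, however, leave undecided a set of arcs that resembles a random sample, and know upper bounds on their weights. The proof uses the multiplicative update of [6], in the spirit of defensive forecasting [16].

**Lemma 5.1.** *Let $k\ge2$ be an integer, $p=1/k$ and $0<\gamma\le1/2$. There is $C=C(k,\gamma)$ with the following property. Given a set $A$ of undecided arcs on $N$ vertices, a priority algorithm can reject all arcs of $A$ outside some set $L\subseteq A$, leave $L$ undecided, and compute $a:A\to[-1,1]$ such that $a=w$ on $A\setminus L$, $a\ge w$ on $L$, and*

$$\Big|\sum_{L\cap(X\times Y)}y-p\sum_{A\cap(X\times Y)}y\Big|\le\gamma p\sum_{A\cap(X\times Y)}y+CN.\tag{2}$$

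*Here $X,Y$ are arbitrary vertex sets, and $y$ is any of the functions $1$, $(a-\pi)^+$, $(\pi-a)^+$, where $\pi$ is any potential with $|u_i|,|v_j|\le1000$.*

**Proof.** Put $\beta=\gamma p/3$. A *test of level* $\ell\ge1$ is the indicator $f(e,x)$ of a condition

$$e\in X\times Y\quad\text{and}\quad\pm(x-\pi'(e))>0,$$

where $\pi'$ is a potential whose terms are multiples of $2^{-\ell}$ in $[-10^4,10^4]$. There are $\exp(O(\ell N))$ tests of level $\ell$. Give each such test $f$ and each $\varsigma\in\{-1,1\}$ a *capital* $\omega_{f,\varsigma}=\exp(-C'\ell N)$, where the constant $C'$ makes the total over all levels at most 1.

Split $A$ into groups of $k$ arcs, rejecting the fewer than $k$ arcs left over. Process the groups in turn. For a group $S$, put

$$F(e,x)=\sum_{f,\varsigma}\varsigma\,\omega_{f,\varsigma}f(e,x).$$

Ask for the arcs of $S$ in increasing order of $F(e,w(e))$. Reject the first $k-1$ and put $a=w$ on them. Put the remaining arc $e^*$ in $L$. Let $a(e^*)$ be its largest possible weight $x$ such that $F(e^*,x)\ge F(e,w(e))$ for all other $e\in S$. The true weight has this property, so $a(e^*)\ge w(e^*)$.

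Now multiply each capital $\omega_{f,\varsigma}$ by $1+\beta\varsigma\xi_f$, where

$$\xi_f=p\sum_{e\in S}f(e,a(e))-f(e^*,a(e^*)).$$

The total capital changes by $\beta\big(p\sum_{e\in S}F(e,a(e))-F(e^*,a(e^*))\big)\le0$. Thus every capital stays at most 1.

We have $|\xi_f|\le1$ and $\xi_f^2\le\sum_{e\in S}f(e,a(e))$. Take logarithms of the final capitals and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. For every test of level $\ell$ this gives

$$\Big|\sum_{e\in L}f(e,a(e))-p\sum_{e\in A}f(e,a(e))\Big|\le\beta\sum_{e\in A}f(e,a(e))+C'\ell N/\beta+1.\tag{3}$$

The case $y=1$ follows by taking $\pi'=-2$.

Let $y=(\pm(a-\pi))^+$ on $X\times Y$ and $y=0$ elsewhere. For $0<\tau\le2001$, let $\ell(\tau)$ be the least $\ell\ge1$ with $2^{1-\ell}\le\beta\tau$. Shifting and rounding $\pi$ gives a potential $\pi'$ of this level with $\tau\le\pm(\pi'-\pi)\le(1+\beta)\tau$. The corresponding test satisfies

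$$1_{y(e)>(1+\beta)\tau}\le f(e,a(e))\le1_{y(e)>\tau}.$$

Apply (3) and integrate over $\tau$. Since $\int_0^{2001}\ell(\tau)\,d\tau$ is finite, we obtain

$$\frac{p-\beta}{1+\beta}\sum_Ay-CN\le\sum_Ly\le(1+\beta)(p+\beta)\sum_Ay+CN,$$

which implies (2). □

We also need a packing theorem that goes back to Frieze and Krivelevich [8]. The form below is a special case of Osthus and Staden [15, Corollary 1.2], since the condition on $S$ and $T$ implies robust outexpansion.

**Theorem 5.2.** *For all $p,\eta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for large $m$. Suppose that a digraph on $m$ vertices has all in- and out-degrees in $[(p-\varepsilon)m,(p+\varepsilon)m]$, and has at least $p|S||T|-\varepsilon m^2$ arcs from $S$ to $T$ for all vertex sets $S,T$. Then it has at least $(1-\eta)pm$ arc-disjoint Hamilton cycles.*

Given a vertex set $Z$, call an arc *allowed* unless both its ends are in $Z$. Call a tour allowed if all its arcs are. If there are $n$ vertices and $z=|Z|<n/2$, then by symmetry a uniformly random allowed tour contains an allowed arc $e$ with probability

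$$q_e=\frac1{n-z}\quad\text{or}\quad q_e=\frac{n-2z}{(n-z)(n-z-1)},\tag{4}$$

according as $e$ meets $Z$ or not.

The next proof adapts two ideas of Gutin and Yeo: choosing arcs by conditional expectations [11], and choosing the lightest of many disjoint tours [9].

**Theorem 5.3.** *There are constants $\delta,C_0>0$ such that the following holds for large $n$. In a complete digraph on $n$ vertices, let $|Z|\le\delta n$, and suppose that all allowed arcs are undecided and have weights in $[-1,1]$. Then a priority algorithm can construct an allowed tour of weight at most $\mu+C_0$, where $\mu$ is the average weight of the allowed tours.*

**Proof.** Choose small constants $p=1/k$ and $\eta$, then $\varepsilon$ from Theorem 5.2, and then $\gamma,\delta\le1/100$ sufficiently small in terms of these. In this proof $O(\cdot)$ hides only absolute constants. The letter $C$ denotes constants that may depend on the chosen parameters.

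Set aside $J$ vertices outside $Z$, called *connectors*. The constant $J$ is fixed in Step 4, and no $C$ depends on it. Let $N=n-J$, and let $A$ be the set of allowed arcs on the other $N$ vertices. Every row and column of their matrix has at most $2\delta N$ positions outside $A$. Apply Lemma 5.1 to obtain $L$ and $a$.

*Step 1. A reference potential.* Choose a potential $\pi$ minimizing $\sum_A|a-\pi|$. Put $d=a-\pi$ on $A$, and $d=0$ at the other positions. By linear programming duality there is $\sigma:A\to[-1,1]$ with zero row and column sums such that $\sigma d=|d|$. Extend $\sigma$ by zero.

We may assume that $|u_i|\le9$ and $|v_j|\le10$, so that $|d|\le20$. Indeed, comparison with the zero potential gives $\sum_A|\pi|\le2N^2$, so some row $i_0$ contributes at most $2N$. Normalize so that $u_{i_0}=0$. Then $|v_j|\le8$ for all but $(1/4+2\delta)N$ columns. The existence of $\sigma$ shows that, in every row and column, at least half of the arcs of $A$ have $d\ge0$ and at least half have $d\le0$. Each row therefore has arcs of both kinds in columns with $|v_j|\le8$. This gives $|u_i|\le9$, and then $|v_j|\le10$.

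Put $u=v=0$ at the connectors, and let $\Pi$ be the common value of $\pi$ on all tours.

*Step 2. The greedy phase.* We accept $\ell=\lfloor N/10\rfloor$ arcs $e_1,\dots,e_\ell$, forming disjoint paths on the $N$ vertices. Isolated vertices count as paths. After $t-1$ arcs have been accepted, let $X_t$ and $Y_t$ be the sets of last and first vertices of the paths. Put $B_t=X_t\times Y_t$ and $m=|X_t|\ge0.9N$.

A position in $B_t$ is *closing* if it joins the ends of one path. An arc of $L\cap B_t$ is *eligible* if it is not closing. Eligible arcs exist by (2). Put

$$\Phi_t=\frac1m\sum_{B_t}d,\qquad M_t=\sum_{B_t}|d|.$$

Let $d_{i\cdot}$, $d_{\cdot j}$ and $d_{\cdot\cdot}$ be the row, column and overall averages of $d$ in $B_t$. Let $\nu_i$ and $\nu'_j$ be the row and column averages of $|d|$ in $B_t$. Define

$$h(ij)=d_{i\cdot}+d_{\cdot j}-d_{\cdot\cdot},\qquad \pi_t(ij)=\pi(ij)+h(ij)-\frac{\nu_i+\nu'_j}{20}.$$

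Accept an eligible arc $e_t$ minimizing $w-\pi_t$, and call the minimum $-g_t$. We have $|g_t|\le82$, and all potentials used below satisfy the bound required in (2).

If $e_t=ij$, deleting row $i$ and column $j$ gives $\Phi_{t+1}-\Phi_t=-h(ij)+O(1/N)$ and $M_t-M_{t+1}\le N(\nu_i+\nu'_j)$. Hence

$$(w-\pi)(e_t)+\Phi_{t+1}-\Phi_t\le-g_t-\frac{M_t-M_{t+1}}{20N}+O(1/N).\tag{5}$$

We claim that, for a constant $C_1$,

$$G_t:=g_t+\frac{C_1}N\ \ge\ \frac{M_t}{6N^2}.\tag{6}$$

Since $a\ge w$, the function $(\pi_t-g_t-a)^+$ vanishes on the eligible arcs. Its sum over $L\cap B_t$ is thus $O(N)$, so by (2) its sum over $A\cap B_t$ is at most $CN$. Consequently

$$\sum_{A\cap B_t}(1-\sigma)(\pi_t-a)\le g_t\sum_{A\cap B_t}(1-\sigma)+CN.\tag{7}$$

Within $B_t$, the row and column sums of $\sigma$ have absolute value at most $N/10$. The sum on the right of (7) therefore lies between $N^2/2$ and $2N^2$.

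To estimate the left side, note that $\sum_i|d_{i\cdot}-d_{\cdot\cdot}|+\sum_j|d_{\cdot j}|\le3M_t/m$. This gives

$$\Big|\sum_{B_t}\sigma h\Big|\le\frac{M_t}3,\qquad\sum_{B_t\setminus A}|h|\le7\delta M_t.$$

Also $\sum_{B_t}h=\sum_{B_t}d$, $\sum_{B_t}\sigma d=M_t$ and $\sum_{B_t}(\nu_i+\nu'_j)=2M_t$. As $\pi_t-a=h-d-(\nu_i+\nu'_j)/20$ on $A\cap B_t$, the left side of (7) is at least

$$\big(1-\tfrac13-7\delta-\tfrac15\big)M_t\ge M_t/3.$$

This proves (6).

Put $\Gamma=\sum_{t\le\ell}G_t+M_1/N$, and let $t^*\le\ell$ minimize $G_t$. By (6),

$$\frac{M_{\ell+1}}N\le\frac{M_{t^*}}N\le6NG_{t^*}\le66\sum_{t\le\ell}G_t.\tag{8}$$

Thus $\Gamma\le67\sum_tG_t+(M_1-M_{\ell+1})/N$. Summing (5), we obtain

$$\sum_{t\le\ell}(w-\pi)(e_t)+\Phi_{\ell+1}\le\Phi_1-\Gamma/67+C.\tag{9}$$

The gain $\Gamma/67$ will pay for the errors in the next two steps. For use there, note that $|d_{\cdot\cdot}|\le8G_t$ by (6). Hence every arc $ij$ eligible at time $t\le\ell$ satisfies

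$$(w-\pi)(ij)\ge-\psi_t(ij),\qquad\text{where }\ \psi_t(ij)=2\nu_i+2\nu'_j+9G_t\ge0.\tag{10}$$

*Step 3. The average tour.* We first show that

$$\sum_L(a-w)\le O(p)N\Gamma+CN.\tag{11}$$

By (2), at most $C$ rows and columns contain more than $2pN$ arcs of $L$. Ignore their arcs, and also the at most $2N$ arcs that are ever closing. Together these contribute at most $CN$.

For any other $e\in L$, let $t(e)=t^*$ if $e\in B_{\ell+1}$. Otherwise let $t(e)$ be the last $t$ with $e\in B_t$. By (10),

$$(a-w)(e)\le d(e)^++\psi_{t(e)}(e).$$

The terms $d(e)^+$ sum to at most $2pM_1+CN$, by (2). Each $\nu_i$ and $\nu'_j$ is always at most twice its initial value, and the initial values sum to $2M_1/N$. So these terms contribute $O(pM_1)$. Finally, each time $t$ is assigned to at most $4pN$ arcs, except that $t^*$ is assigned to at most $2pN^2$ further arcs. By (8), the terms $G_t$ contribute $O(p)N\Gamma$. This proves (11).

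By (4), $q_e=(1+O(\delta))/N$ for every allowed arc. Therefore

$$\mu-\Pi=\sum_eq_e\,(w-\pi)(e)\ge\Phi_1-O(p+\delta)\Gamma-C-O(J).\tag{12}$$

*Step 4. Completing the tour.* Now let $m=N-\ell$. Contract each of the $m$ paths to a vertex, and consider the digraph of eligible arcs. By (2) with $y=1$, all but at most $C_2$ of its vertices have in- and out-degree within $\varepsilon m/2$ of $pm$, for an integer constant $C_2$. We take $J=C_2+1$.

Delete the exceptional vertices. By (2), what remains satisfies the hypotheses of Theorem 5.2. It therefore has at least $(1-\eta)p(m-C_2)$ arc-disjoint Hamilton cycles.

Put $y=d+\psi_{t^*}$ on $B_{\ell+1}$. By (10), $y\ge0$ on the eligible arcs. Applying (2) to the negative part of $y$ shows that this part has sum at most $CN$ over $A\cap B_{\ell+1}$. Outside $A$ we have $y=\psi_{t^*}\ge0$. Applying (2) to the positive part now gives

$$\sum_{e\text{ eligible}}y(e)\le(1+\gamma)p\sum_{B_{\ell+1}}y+CN=(1+\gamma)pm(\Phi_{\ell+1}+\Psi)+CN.$$

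Here $\Psi$ is the value of the potential $\psi_{t^*}$ on any perfect matching of $B_{\ell+1}$. By (8), $|\Phi_{\ell+1}|+\Psi=O(\Gamma)$, and clearly $\Gamma=O(N)$. So one of the cycles, $H$, satisfies

$$y(H)\le\Phi_{\ell+1}+\Psi+O(\gamma+\eta)\Gamma+C.$$

The algorithm can select $H$, since it knows $y$. As $\psi_{t^*}(H)\ge\Psi-C$ and $w-\pi\le d$ on $H$, we get

$$(w-\pi)(H)\le\Phi_{\ell+1}+O(\gamma+\eta)\Gamma+C.$$

Delete one arc of $H$. Join the resulting path and the exceptional paths into a tour $T$, passing through all the connectors and using at least one between consecutive paths. The arcs needed are allowed and undecided, so we can accept them. By (9) and (12),

$$w(T)-\mu\le-\Gamma/67+O(p+\eta+\gamma+\delta)\Gamma+C+O(J).$$

Since $\Gamma\ge0$ and the parameters are small, this is bounded by a constant. □

## 6. The lower bound for TSP

We return to $b$-bit weights and treat ATSP first. Once numbers $u_i$ and $v_j$ have been assigned, call the arc $ij$ *heavy* if it is rejected and $w(ij)\ge u_i+v_j$. Call it *light* if it is not rejected and $w(ij)\le u_i+v_j$.

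The length of the weights matters only in the following lemma.

**Lemma 6.1.** *Let $t=\lceil\sqrt{b+1}\rceil$, and let $Z$ be a set of $3t+2$ vertices all of whose internal arcs are undecided. By rejecting only arcs inside $Z$, and accepting none, a priority algorithm can find distinct $i,i',j,j'\in Z$ and numbers $u_i,u_{i'},v_j,v_{j'}$ such that $ij$ and $i'j'$ are heavy, while $ij'$ and $i'j$ are light.*

**Proof.** We maintain four distinct vertices such that $ij,i'j'$ are rejected, and $ij',i'j$ are undecided with known upper bounds $U$ on their weights. Initially, reject two disjoint arcs and take $U=2^b$. Put

$$\alpha=w(ij)-U(i'j),\qquad\beta=U(ij')-w(i'j').$$

At first $\beta-\alpha<2^{b+1}$. We stop as soon as $\beta-\alpha<1$.

To *probe* a vertex $y$ at $\theta\in[\alpha,\beta]$, ask for the arc attaining the larger of $w(iy)-\theta$ and $w(i'y)$, and reject it.

- If it is $iy$, put $U(i'y)=w(iy)-\theta$ and replace $j$ by $y$. Then $\alpha$ becomes $\theta$.
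- If it is $i'y$, put $U(iy)=w(i'y)+\theta$ and replace $j'$ by $y$. Then $\beta$ becomes $\theta$.

A *sweep* with *pivots* $i,i'$ probes $t+2$ distinct vertices that have never been pivots and lie outside the quadruple with which the sweep starts. The first probe is at $\alpha$, the second at $\beta$, and each of the others at the current midpoint. Unless we stop, the first two probes replace $j$ and $j'$, and the others divide $\beta-\alpha$ by $2^t$.

The next sweep interchanges the roles of rows and columns, with the new $j,j'$ as pivots, and we continue alternately. Every arc decided before a later sweep has an end that was a pivot in an earlier one. So the arcs needed in each sweep are undecided. We stop within $t$ sweeps, and $3t+2$ vertices suffice for these.

Finally round the two bounds $U$ down to integers, which makes $\beta\le\alpha$. Take $u_i=0$, $u_{i'}=-\alpha$, $v_j=w(ij)$ and $v_{j'}=U(ij')$. Then $u_{i'}+v_j=U(i'j)$ and $u_{i'}+v_{j'}=w(i'j')+\beta-\alpha\le w(i'j')$, as required. □

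We call such a quadruple a *core*. Its numbers can be extended as follows. Suppose that $v_j,v_{j'}$ are assigned and $xj,xj'$ are undecided. Ask for the arc attaining the larger of $w(xj)-v_j$ and $w(xj')-v_{j'}$, reject it, and let $u_x$ be this larger value. One of the two arcs is now heavy and the other is light. We say that row $x$ is *pinned* to columns $j,j'$. A column is pinned to two rows in the same way.

**Proof of the lower bound in Theorem 4.1(b).** Let $K=\lceil C_0\rceil+2$. Apply Lemma 6.1 in $K$ disjoint sets, and let $Z_0$ be their union. Then $|Z_0|^2=O(b)$, so $|Z_0|\le\delta n/2$ if $c$ is small enough.

Outside $Z_0$ choose four *relays* for each core, and $20K$ *spacers*. Call a vertex *ordinary* if it is not a core vertex, a relay or a spacer.

*Securing a gain.* Process the cores in turn, with a separate potential $\pi$ for each. Pin two of its relays, as rows, to the columns of the core. Pin the other two, as columns, to its rows. Then pin every ordinary vertex, as a row to the two relay columns and as a column to the two relay rows.

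Among the arcs between ordinary vertices that are not inside $Z_0$, ask for an arc $xy$ maximizing $|w-\pi|$. Call the maximum the *spread* of this core. Accept $xy$ if $w(xy)<\pi(xy)$, and reject it otherwise. It is then light or heavy, respectively. From now on $x$ and $y$ are not ordinary.

Form an auxiliary digraph on ten vertices: the core, its relays, $x$ as a row, and $y$ as a column. Direct heavy arcs from row to column and light arcs from column to row. The core is a directed 4-cycle, and each pinning adds a vertex with an arc to and an arc from the earlier vertices. So the digraph is strongly connected even without $xy$. Hence $xy$, with its assigned direction, lies on a directed cycle.

The light arcs and the heavy arcs of this cycle are two matchings between the same rows and columns. They have equal $\pi$-value. Therefore the heavy matching outweighs the light one by at least the spread.

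Let $P$ and $P'$ be the unions of the $K$ light and the $K$ heavy matchings. Let $s$ be the smallest spread, and let $\pi$ now denote the potential of the corresponding core. Then

$$w(P')-w(P)\ge Ks.\tag{13}$$

Moreover, every arc between the remaining ordinary vertices that is not inside $Z_0$ is undecided and satisfies $|w-\pi|\le s$.

*Building the tour.* The $10K$ vertices of the auxiliary digraphs are covered by at most $10K$ disjoint pieces, each an arc of $P$ or a single vertex. Extend both ends of each piece by a spacer and then by an ordinary vertex outside $Z_0$, all these vertices being distinct. Insert any unused spacers next to a used one.

Let $R$ be the set of added arcs. Each has a spacer as an end, so it is undecided. Accept all arcs of $P\cup R$ not yet accepted.

Both $P\cup R$ and $P'\cup R$ are systems of disjoint paths, with the same set of first vertices and the same set of last vertices. Contracting their paths gives complete digraphs $Q$ and $Q'$ on $n'=n-O(1)$ vertices. Define allowed tours in both with respect to the set $Z$ of ordinary vertices in $Z_0$. All tours of $Q$ and $Q'$ have the same $\pi$-value.

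If $s=0$, complete $P\cup R$ by any allowed tour of $Q$. By (13), every allowed tour of $Q'$ completes $P'\cup R$ to a tour at least as heavy.

If $s>0$, apply Theorem 5.3 to $Q$ with the weights $\tilde w=(w-\pi)/s$, and let $T$ be the resulting tour of the original digraph. Let $\mu$ and $\mu'$ be the average $\tilde w$-weights of the allowed tours of $Q$ and $Q'$. The probabilities (4) agree in the two digraphs except on the $O(K)$ arcs that close one of the contracted paths. Hence $|\mu-\mu'|\le1$ for large $n$.

All allowed tours of $Q'$ have $\tilde w$-weight in $[-n,n]$. So at least a $1/(2n+1)$ fraction of them have $\tilde w$-weight at least $\mu'-1$. Each of these completes $P'\cup R$ to a tour $T'$ with

$$w(T')-w(T)\ge Ks+s(\mu'-1-\mu-C_0)\ge0.$$

With $z=|Z|$, the number of allowed tours of $Q'$ is

$$(n'-z-1)!\prod_{h=0}^{z-1}(n'-z-h)\ \ge\ (n'-1)!\Big(1-\frac{2z}{n'}\Big)^z\ \ge\ n^{-O(1)}2^{-O(b/n)}n!.$$

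This proves the bound for ATSP.

*The symmetric case.* Regard each edge as two opposite arcs of equal weight that are decided together, and construct a directed tour as above. The arcs compared in Lemma 6.1 and in the pinning belong to distinct undecided edges, since the reasons for their being undecided involve only their ends. Whenever we ask for an arc minimizing or maximizing a function, we give an edge the best value among its arcs under consideration.

In Lemma 5.1, form groups of edges. An edge supplies one or two arcs of $A$, whose $\tilde w$-weights are increasing functions of its weight. Regard an edge weight as possible only if these lie in $[-1,1]$. Evaluate a test on an edge as half the sum over its arcs, and define $a$ from the largest possible edge weight satisfying the inequality for $F$. The proof then gives (2) with a different $C$.

In Theorem 5.3 the reverse of an accepted arc is never eligible, because its ends lie on the same path. Thus every edge is undecided when it is needed, and the analysis is unchanged. Finally, each undirected tour is counted at most twice. □

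**Remarks.** 1. Adding a large constant to all weights makes an instance metric and preserves the order of the tours. Starting from a larger constant $z_0$ in Lemma 3.1, we see that Theorem 4.1(a) holds for metric instances with $O(1)$ additional bits.

2. The polynomial factor in Theorem 4.1(b) is not determined. In particular, we do not know whether a priority algorithm can have constant domination ratio when $b=O(n)$. Nor do we know whether the lower bound can be attained in polynomial time.

## 7. Applications to other problems

In the minimum bisection problem, the bases are the edge sets of the copies of $K_{n,n}$ in $K_{2n}$. In the $d$-dimensional assignment problem, $E=\{1,\dots,n\}^d$, and a base consists of $n$ elements no two of which agree in any coordinate.

**Proposition 7.1.** (a) *For minimum bisection, and for $d$-dimensional assignment with fixed $d\ge2$, there is $b=O(|E|)$ such that every priority algorithm for $b$-bit weights has domination number 1.*

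(b) *For the ordinary assignment problem ($d=2$), the least such $b$ is $\Theta(n^2)$.*

**Proof.** To prove (a), apply Lemma 3.1 with $\rho=1$ and $k=|E|$. For bisection take $\varphi_e(f)=|e\cap f|/2$ and $\theta=1/2$. These functions are neutral because every base is a spanning $n$-regular graph. For assignment let $\varphi_e(f)$ be the fraction of coordinates in which $e$ and $f$ agree, and take $\theta=1/d$.

To prove (b), suppose that $3\lceil\sqrt{b+1}\rceil+2\le n/2$. Apply Lemma 6.1 to a submatrix $Z\times Z$. Since $|Z|\le n/2$, the two light entries extend to an assignment that uses no other entry of $Z\times Z$. Output this assignment. Replacing the two light entries by the two heavy ones gives a different assignment that is at least as heavy. □
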